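# THE SOURCES FAVORED BY THE CUMULANT-NORMALIZED MINIMUM SUPPORT CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimum support criterion for blind signal extraction can be normalized by a cumulant of any order β ≥ 2. We determine which log-concave source of bounded support each order ranks first. For even β it is the uniform source: a density on an interval of length R satisfies |Cum_β| ≤ |B_β|R^β/β, where B_β is the Bernoulli number, with equality only in the uniform case. This holds, more generally, whenever the density f has f^{-1/2} convex. For odd β the favored source is a truncated exponential. Neither shape assumption can be relaxed within the scale of power-concave densities if all the orders are to be covered. The proofs rest on an inequality between the complex zeros of the moment generating function and the eigenvalues of a Sturm–Liouville operator.

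## 1. INTRODUCTION

Many methods of independent component analysis [1] recover a source by minimizing a scale-invariant measure of the spread of the output. For bounded sources, the range was used for this purpose in [2] and the measure of the support in [3]. Cruces and Durán [4] showed that the support can be normalized by a cumulant of any order, and that the order affects which source attains the global minimum. In their experiment with a uniform and a triangular source, the even orders selected the uniform one.

This suggests a question: does each normalization have a source that it prefers to every competitor? Some restriction on shape is needed, since two narrow and distant pulses drive the criterion to −∞. For densities supported on an interval, the question asks for the largest cumulant compatible with a given length.

Three lines of earlier work bear on it. Zhang [5] bounds cumulants by absolute moments for arbitrary laws. At the uniform law of unit length, the best of these bounds is about (β−1)!·2.63^{−β}, whereas the true order is (β−1)!(2π)^{−β}. The localization and crossing methods for log-concave densities [6, 7] settle β = 2 and β = 3. For higher orders, fixing the lower moments leaves piecewise exponential candidates whose number of pieces grows with β. Closest to our work is Schoenberg's zero-free strip for the Laplace transform of a log-concave density on an interval [8]. It gives the growth rate of the cumulants, but not the best constant or the extremal law at a given order.

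Here we find both, for log-concave densities and every order. To our knowledge the results are new for all β ≥ 4. For even orders we control all the zeros at once, in a class that also contains truncated Cauchy densities. For odd orders we add a linear stability estimate for Schoenberg's theorem.

## 2. SIGNAL MODEL AND CLASSES OF SOURCES

The observations are $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is invertible and the sources $S_1,\dots,S_N$ are independent. An output is $Y=\mathbf u^T\mathbf X=\mathbf g^T\mathbf S$ with $\mathbf u\neq0$. If $R_Y$ denotes the Lebesgue measure of the support of its density, the criterion of [4] is

$$\Psi_\beta(Y)=\log R_Y-\tfrac1\beta\log|Cum_\beta(Y)|,\qquad \beta=2,3,\dots \tag{1}$$

For $\gamma>0$, let $\mathcal C_\gamma$ consist of the densities $f$ that are positive on a bounded open interval, vanish outside it, and have $f^{-\gamma}$ convex on it. Let $\mathcal C_0$ be the corresponding log-concave class. These classes increase with $\gamma$.

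Since (1) is invariant under shifts and scalings, we take the interval to be $I=(-\frac12,\frac12)$ and put

$$M(z)=\int_I e^{2\pi zt}f(t)\,dt .$$

This entire function has exponential type and is positive on the real axis. It has infinitely many zeros, because a polynomial times a real exponential cannot tend to zero along the imaginary axis. Let $z_1,z_2,\dots$ be the zeros in the upper half-plane, listed with multiplicity and by nondecreasing modulus. Hadamard's factorization gives, for $\beta\ge2$,

$$Cum_\beta=-\frac{2(\beta-1)!}{(2\pi)^\beta}\sum_{j\ge1}\operatorname{Re}z_j^{-\beta}. \tag{2}$$

The *truncated exponential* $f\propto e^{-2\pi at}$, $a\in\mathbf R$, has $z_j=a+\mathrm ij$. Accordingly, define

$$T_\beta(a)=\sum_{j\ge1}\operatorname{Re}(a+\mathrm ij)^{-\beta},\qquad \tau_\beta=\max_{a\in\mathbf R}|T_\beta(a)|,\qquad c_\beta=\frac{2(\beta-1)!}{(2\pi)^\beta}\,\tau_\beta. \tag{3}$$

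For even $\beta$ the maximum is at $a=0$, and Euler's formula gives $c_\beta=|B_\beta|/\beta$.

## 3. INEQUALITIES FOR THE ZEROS OF THE GENERATING FUNCTION

The first lemma needs no convexity.

**Lemma 1 (Zeros and eigenvalues)** *Let $w=f^{-1/2}$ be positive and $C^2$ on $\bar I$, and let $\lambda_1<\lambda_2<\cdots$ be the Dirichlet eigenvalues of $-d^2/dt^2+w''/w$ on $I$. Then any $n$ terms $\zeta_1,\dots,\zeta_n$ of the list $(z_j)$ satisfy*

$$\prod_{j=1}^n\pi^2|\zeta_j|^2\ \ge\ \prod_{j=1}^n\lambda_j. \tag{4}$$

The $\lambda_j$ are also the nonzero Neumann eigenvalues of $\phi\mapsto-(f\phi')'/f$, by the substitution of Payne and Weinberger [9]. For $n=1$, (4) is therefore a weighted, complex counterpart of Filonov's bound on the first real zero of the Fourier transform of a domain [10, Lemma 3.4]. Multiple zeros are handled by the standard root function argument for matrix polynomials [11].

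*Proof:* Put

$$y_z(t)=w(t)e^{-\pi zt},\qquad v_z(t)=y_z(t)\int_{-1/2}^t y_z(s)^{-2}ds .$$

Both functions are annihilated by

$$L(z)=-\frac{d^2}{dt^2}+\frac{w''}{w}-2\pi z\frac{w'}{w}+\pi^2z^2, \tag{5}$$

the second by reduction of order. Moreover, $v_z(-\frac12)=0$ and $v_z(\frac12)=y_z(\frac12)M(z)$.

For each value $\zeta$ occurring $m$ times among the $\zeta_j$, take the functions $\partial_z^lv_z|_{z=\zeta}$, $0\le l<m$. All of them vanish at both endpoints. Let $E\subset L^2(I)$ be their complex span, of dimension $d\le n$. In an orthonormal basis, the compression of $L(z)$ to $E$ is

$$Q(z)=Q_0-2\pi zQ_1+\pi^2z^2\,\mathrm{Id},$$

with $Q_0$ and $Q_1$ Hermitian. Hence $\det Q$ is a real polynomial of degree $2d$ with leading coefficient $\pi^{2d}$.

Let $P(z)\in E$ be the Taylor polynomial of $v_z$ at $\zeta$ of order $m-1$. Since $L(z)v_z=0$, we have $Q(z)P(z)=O((z-\zeta)^m)$. Multiplying by the adjugate of $Q(z)$ and using $P(\zeta)\ne0$ shows that $\det Q$ vanishes at $\zeta$ to order at least $m$.

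Thus all the $\zeta_j$ and their conjugates are roots of $\det Q$. This forces $d=n$ and

$$\prod_{j=1}^n\pi^2|\zeta_j|^2=\det Q_0. \tag{6}$$

By the min–max principle, the $j$-th eigenvalue of $Q_0$ is at least $\lambda_j$. Finally $\lambda_1>0$, because $\langle L(0)v,v\rangle=\int w^2|(v/w)'|^2$. □

**Lemma 2 (Products of zeros)** *If $f\in\mathcal C_{1/2}$, any $n$ terms of $(z_j)$ satisfy*

$$|\zeta_1\cdots\zeta_n|\ge n!, \tag{7}$$

*and $|z_1|=1$ only when $f$ is uniform.*

*Proof:* When $w=f^{-1/2}$ is smooth on $\bar I$, convexity gives $\lambda_j\ge\pi^2j^2$, and (7) follows from (4).

In general $\inf w>0$. Otherwise convexity would make $w$ vanish at least linearly at an endpoint, and $f$ would not be integrable. Let $w_k$ be a Bernstein polynomial on $\bar I$ within $1/k$ of $w((1-1/k)t)$. These polynomials are convex, are bounded below by $\inf w$, and converge to $w$ locally uniformly. The transforms of $w_k^{-2}$ then converge locally uniformly to $M$, and Hurwitz's theorem gives (7).

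Suppose now that $|z_1|=1$. Choose zeros of the approximating transforms that tend to $z_1$, and let $v^{(k)}$ be the associated functions of Lemma 1. By (6) with $n=1$,

$$\limsup_k\ \|(v^{(k)})'\|_2/\|v^{(k)}\|_2\le\pi.$$

Expanding in the Dirichlet eigenfunctions of $-d^2/dt^2$ shows that a subsequence of $v^{(k)}/\|v^{(k)}\|_2$ converges almost everywhere to a nonzero multiple of $\cos\pi t$. Also $v^{(k)}\to v_{z_1}\not\equiv0$ pointwise. Hence $v_{z_1}$ is a nonzero multiple of $\cos\pi t$.

Since $(y_{z_1}/v_{z_1})'=-v_{z_1}^{-2}$, the function $y_{z_1}$ is a combination of $\cos\pi t$ and $\sin\pi t$. Therefore

$$w(t)=Ae^{\pi(z_1+\mathrm i)t}+Be^{\pi(z_1-\mathrm i)t}.$$

As $w$ is real, the set of exponents with nonzero coefficient is closed under conjugation. Because $\operatorname{Im}z_1>0$, this requires $A=0$ and $z_1-\mathrm i$ real. Then $z_1=\mathrm i$ and $w$ is constant. □

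Multiplying $f$ by $e^{2\pi xt}$, with $x$ real, preserves $\mathcal C_0$ and shifts the zeros by $-x$. So the case $n=1$ contains Schoenberg's strip [8]:

$$\operatorname{Im}z_j\ge1\qquad\text{for } f\in\mathcal C_0. \tag{8}$$

We pass from products to sums by Weyl's majorization argument [12].

**Lemma 3 (Sums over zeros)** *Let $f\in\mathcal C_{1/2}$ and $\beta\ge2$. If the moduli of $n\ge0$ terms of $(z_j)$ have product at most $C\,n!$, the remaining terms satisfy*

$$\sum|z|^{-\beta}\le\Big(\frac{C}{n+1}\Big)^\beta+\sum_{j\ge n+2}j^{-\beta}. \tag{9}$$

*In particular,*

$$\sum_{j\ge1}|z_j|^{-\beta}\le\sum_{j\ge1}j^{-\beta}, \tag{10}$$

*with equality only when $f$ is uniform.*

*Proof:* Let $a_1\le a_2\le\cdots$ be the remaining moduli. Put $b_1=(n+1)/C$ and $b_l=n+l$ for $l\ge2$. By (7), all partial sums of $\log(a_l/b_l)$ are nonnegative. Also

$$b_l^{-\beta}-a_l^{-\beta}\ge\beta a_l^{-\beta}\log(a_l/b_l),$$

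strictly unless $a_l=b_l$. Since $a_l^{-\beta}$ is nonincreasing, summation by parts shows that the right-hand sides have nonnegative partial sums. This proves (9). The choice $n=0$, $C=1$ gives (10). Equality there requires $|z_1|=1$, and Lemma 2 applies. □

The last lemma says that a zero near the edge of the strip (8) forces the density to be near a truncated exponential.

**Lemma 4 (Linear stability)** *Let $f\in\mathcal C_0$, and suppose that $M$ vanishes at $\zeta=\xi+\mathrm i(1+\epsilon)$, with $\xi$ real and $0\le\epsilon<1/100$. Then $f(t)=c\,e^{-2\pi at}(1-D(t))$ for some $c>0$ and real $a$, where*

$$0\le D\le1,\qquad\int_ID\le(1+\pi)\epsilon,\qquad(a-\xi)^2\le8\epsilon. \tag{11}$$

*Proof:* First let $f=e^{-V}$ with $V$ convex and smooth on $\bar I$. Put

$$q=\tfrac12V''+(\tfrac12V'-\pi\xi)^2\ge0 .$$

The real part of $\langle L(\zeta)v_\zeta,v_\zeta\rangle=0$ shows that the lowest Dirichlet eigenvalue of $-d^2/dt^2+q$ is at most $\pi^2(1+\epsilon)^2$. Write it as $\pi^2/\ell^2$, where $(1+\epsilon)^{-1}\le\ell\le1$. Let $\phi$ be its positive eigenfunction, with maximum $\phi(t_0)=1$, so that

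$$\phi''+(\pi/\ell)^2\phi=q\phi\ge0. \tag{12}$$

Variation of constants gives $\phi(t)\ge\cos(\pi(t-t_0)/\ell)$ for $t\in\bar I$ with $|t-t_0|\le\ell/2$. Since $\phi(\pm\frac12)=0$, the interval $I_0=(t_0-\ell/2,\,t_0+\ell/2)$ lies in $I$. With $\delta(t)=\ell/2-|t-t_0|$, we have $\phi\ge2\delta/\ell$ and $\cos\pi t\ge2\delta$ on $I_0$. Integrating (12) against $\cos\pi t$ yields

$$\frac4\ell\int_{I_0}q\,\delta^2\le\pi^2(\ell^{-2}-1)\int_I\phi\cos\pi t\,dt\le2\pi(\ell^{-2}-1),$$

and hence

$$\int_{I_0}q\,\delta^2\le\frac\pi2(\ell^{-1}-\ell)\le\pi\epsilon. \tag{13}$$

Let $W\ge0$ be $V$ minus its tangent line at $t_0$. Put $a=V'(t_0)/2\pi$ and $D=1-e^{-W}\le\min(1,W)$. By Taylor's formula and (13),

$$\int_{I_0}W=\tfrac12\int_{I_0}V''\delta^2\le\pi\epsilon .$$

The set $I\setminus I_0$ has measure at most $\epsilon$, which gives the bound on $\int D$.

As $V'$ is monotone, $q\ge\pi^2(a-\xi)^2$ on one half of $I_0$. Then (13) gives $(a-\xi)^2\le24\epsilon/(\pi\ell^3)\le8\epsilon$.

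For general $V$, approximate by convex polynomials as in Lemma 2 and use Hurwitz's theorem. The points $t_0$ stay in a compact part of $I$, so the tangent lines converge along a subsequence. The bounds (11) pass to the limit by bounded convergence. □

## 4. THE FAVORED SOURCES

**Theorem 1 (Even orders)** *Let $S$ have a density in $\mathcal C_{1/2}$ and let $\beta\ge2$ be even. Then*

$$|Cum_\beta(S)|\le\frac{|B_\beta|}{\beta}\,R_S^\beta,$$

*with equality if and only if $S$ is uniform.*

*Proof:* Combine (2) with (10) and its equality case. The uniform law has $z_j=\mathrm ij$ and attains the bound. □

**Theorem 2 (Odd orders)** *Let $S$ have a density in $\mathcal C_0$ and let $\beta\ge3$ be odd. Then*

$$|Cum_\beta(S)|\le c_\beta R_S^\beta,$$

*with equality if and only if $S$ is, up to shift and scale, a truncated exponential whose parameter maximizes $|T_\beta|$.*

*Proof for $\beta=3$:* We use the crossing method (see [7]). By reflection, assume $Cum_3(S)\ge0$, and let $\mu$ be the mean. For $-\frac12\le s<\mu$, let $f_s$ be the truncated exponential on $(s,\frac12)$ with mean $\mu$. Within $(s,\frac12)$, log-concavity makes $\{f>f_s\}$ an interval, with ends $t_1\le t_2$ (taken equal if it is empty).

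For $s=-\frac12$ we have $(t-t_1)(t-t_2)(f_s-f)\ge0$, so the variance of $f_s$ is at least that of $f$. The variance of $f_s$ tends to zero as $s\to\mu$. Hence the two variances agree for some $s$. For this $s$,

$$(t-s)(t-t_1)(t-t_2)(f_s-f)\ge0\quad\text{on } I.$$

Integration gives $Cum_3(f)\le Cum_3(f_s)\le c_3$, and the first inequality is strict unless $f=f_s$.

*Proof for $\beta\ge5$:* Put $\Sigma=\sum_j\operatorname{Re}z_j^{-\beta}$. Reflection changes its sign, so it suffices to show that $\Sigma\ge\tau_\beta$ forces $f$ to be a truncated exponential. Assume $\Sigma\ge\tau_\beta$ and write $z_1=\xi+\mathrm i(1+\epsilon)$, where $\epsilon\ge0$ by (8).

*a) The first zero is close to the edge of the strip.* For $\eta>0$ and $|\varphi|<\pi/2$,

$$\operatorname{Re}\,(\eta\tan\varphi+\mathrm i\eta)^{-\beta}=\pm\eta^{-\beta}\chi(\varphi),\qquad\chi(\varphi)=\cos^\beta\!\varphi\,\sin\beta\varphi,$$

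with a sign depending only on $\beta$. Let $\theta=\pi/(2\beta+2)$. Since $\chi'=\beta\cos^{\beta-1}\!\varphi\,\cos(\beta+1)\varphi$, the function $\chi$ increases on $[0,\theta]$, and

$$m_\beta:=\max|\chi|=\chi(\theta)=\cos^{\beta+1}\theta\ge\cos^6(\pi/12)>0.812 .$$

All the terms of $T_\beta(\tan\theta)$ have the same sign. The second has modulus at least $2^{-\beta}\chi(\theta/2)$, and $\chi(\theta/2)\ge(1-\beta\theta^2/8)\sin(5\pi/24)>0.582$. Thus

$$\tau_\beta\ge m_\beta+0.582\cdot2^{-\beta}. \tag{14}$$

Put $r=|z_1|^{-\beta}\le1$ and $p=\operatorname{Re}z_1^{-\beta}\le r$. By (10) with exponent 2, we have $0.812\le\Sigma\le r^{3/5}\pi^2/6$, so $r>0.3$.

By (9) with $n=1$ and $C=|z_1|$, we have $\Sigma\le p+2^{-\beta}(1/r+0.182)$. Together with (14), this gives

$$m_\beta-p\le(1/r-0.4)/32. \tag{15}$$

Starting from $r>0.3$ and using $r\ge p$, three applications of (15) give $p>0.72$, then $p>0.78$, and then $m_\beta-p<0.0276$. Since $(1+\epsilon)^\beta p\le m_\beta$, we also have $\beta\epsilon p\le m_\beta-p$. Finally, $1+\xi^2\le|z_1|^2\le0.78^{-2/5}$. We conclude that

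$$p>0.78,\qquad\epsilon<1/140,\qquad|\xi|<1/3. \tag{16}$$

If $\epsilon=0$, Lemma 4 finishes the proof. We assume $\epsilon>0$ and derive a contradiction.

*b) Location of the next zeros.* Apply Lemma 4 at $z_1$. With $M_0(s)=\sinh(\pi s)/(\pi s)$,

$$|c^{-1}M(a+s)-M_0(s)|\le4.15\,\epsilon\,e^{\pi|\operatorname{Re}s|}. \tag{17}$$

Let $J=\lfloor1/(44\epsilon)\rfloor\ge3$. Put $\rho_j=6j\epsilon$ for $j=1,2$, and $\rho_j=7j\epsilon$ for $3\le j\le J$. Then $\rho_j\le j/20$ and $2\pi\rho_j<1$.

The Bernoulli series gives $|x/(e^x-1)|\le1+0.6|x|$ for complex $|x|\le1$. Hence, on the circle $|s-\mathrm ij|=\rho_j$,

$$|M_0(s)|\,e^{-\pi|\operatorname{Re}s|}\ge\frac{\rho_j}{1.05\,j\,(1+1.2\pi\rho_j)}>4.15\,\epsilon .$$

Indeed, the middle term is at least $6\epsilon/(1.05\cdot1.33)$ for $j\le2$, and at least $7\epsilon/(1.05\cdot1.6)$ otherwise. By Rouché's theorem, $M$ has exactly one zero $\zeta_j$ in each of the disjoint discs $|z-a-\mathrm ij|<\rho_j$, $j\le J$.

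To identify $\zeta_1$, consider the circle $|s-\mathrm i|=\frac14$. There $|M_0|\ge\sin(\pi/4)/(1.25\pi)>0.17$, while the right side of (17) is below $0.07$. So $M$ has only one zero within $\frac14$ of $a+\mathrm i$. Since $|z_1-a-\mathrm i|^2\le8\epsilon+\epsilon^2<\frac1{16}$, we get $\zeta_1=z_1$. In particular, $|a-\xi|\le6\epsilon$ and $|a|<0.38$.

*c) Comparison with a truncated exponential.* Let $b=\xi/(1+\epsilon)$, so that $z_1=(1+\epsilon)(b+\mathrm i)$ and $|a-b|\le6.4\epsilon$. We compare $\Sigma$ with $T_\beta(b)$. The first terms satisfy

$$\operatorname{Re}(b+\mathrm i)^{-\beta}-\operatorname{Re}z_1^{-\beta}=((1+\epsilon)^\beta-1)\,p\ge0.78\,\beta\epsilon. \tag{18}$$

For $2\le j\le J$, the segment from $\zeta_j$ to $b+\mathrm ij$ has length at most $\rho_j+6.4\epsilon$ and lies in $\operatorname{Im}z\ge0.95j>1$. Using $\sum_{j\ge3}j^{-5}<0.0057$, we obtain

$$\sum_{j=2}^J|\zeta_j^{-\beta}-(b+\mathrm ij)^{-\beta}|\le\beta\epsilon\Big(\frac{18.4}{1.9^6}+\frac{9.2}{0.95^6}\sum_{j\ge3}j^{-5}\Big)<0.47\,\beta\epsilon. \tag{19}$$

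For the remaining terms, note that $|\zeta_j|/j\le1+a^2/(2j^2)+7\epsilon$. Therefore

$$|\zeta_1\cdots\zeta_J|\le J!\,\exp\Big(\frac{0.38^2\pi^2}{12}+\frac7{44}\Big)<\frac43\,J!.$$

Put $K=J+1$, so that $K\ge4$ and $1/K<44\epsilon$. By (9), the absolute values of the remaining terms of both $\Sigma$ and $T_\beta(b)$ add up to at most

$$\Big(\frac4{3K}\Big)^5+\frac1{K^5}+2\sum_{j>K}j^{-5}\le\frac{5.22}{K^5}+\frac1{2K^4}\le\frac{7.22}{256K}<0.25\,\beta\epsilon. \tag{20}$$

From (18)–(20) we get $\Sigma\le T_\beta(b)-0.06\,\beta\epsilon<\tau_\beta$, a contradiction. □

The two theorems give the criterion a known floor, $\Psi_\beta^*=-\frac1\beta\log c_\beta$. The distance to this floor can be computed from the output alone, and it bounds the residual mixing.

**Corollary 1 (Preferred extraction)** *Suppose that $\beta$ is even and all sources belong to $\mathcal C_{1/2}$, or that $\beta\ge3$ is odd and all belong to $\mathcal C_0$. Let $\nu_j=|g_j|R_{S_j}/R_Y$ be the share of the $j$-th source in the support of the output. Then $\Psi_\beta(Y)\ge\Psi_\beta^*$ and*

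$$\max_j\nu_j\ge\exp\Big(-\frac{\beta}{\beta-1}\big(\Psi_\beta(Y)-\Psi_\beta^*\big)\Big). \tag{21}$$

*If the mixture contains extremal sources of the corresponding theorem, the global minima of (1) are exactly the extractions of those sources.*

*Proof:* The supports are intervals, so $\sum_j\nu_j=1$. By additivity of cumulants,

$$|Cum_\beta(Y)|\le c_\beta R_Y^\beta\sum_j\nu_j^\beta\le c_\beta R_Y^\beta\,(\max_j\nu_j)^{\beta-1}.$$

This gives both inequalities. The floor is attained exactly when some $\nu_j=1$ and $S_j$ is extremal. □

## 5. EXAMPLES AND SHARPNESS

For $\beta=2,4,6,8$ the constants $c_\beta$ are $1/12$, $1/120$, $1/252$ and $1/240$. A symmetric triangular source is the sum of two independent uniform variables of half its length, so at even orders it lies $(1-1/\beta)\log2$ above the floor. This accounts for the preference observed in [4]. By Corollary 1, any other non-uniform competitor in $\mathcal C_{1/2}$ would also have lost, including a truncated Gaussian, Laplace or Cauchy source.

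A single family shows that both shape assumptions are sharp.

**Theorem 3 (Thresholds)** *If $\gamma>\frac12$, some density in $\mathcal C_\gamma$ violates the bound of Theorem 1 at infinitely many even orders. If $\gamma>0$, then for every sufficiently large odd $\beta$ some density in $\mathcal C_\gamma$ violates the bound of Theorem 2.*

*Proof:* For small $a>0$, take the member of $\mathcal C_\gamma$ given on $I$ by

$$f(t)\propto(1+2\pi\gamma at)^{-1/\gamma}=e^{-2\pi at}\big(1+\tfrac\gamma2a^2(2\pi t)^2+O(a^3)\big).$$

Then $M(a+s)$ is proportional to $M_0(s)+\frac\gamma2a^2M_0''(s)+O(a^3)$, locally uniformly in $s$. Since $M_0''(\mathrm i)=2\mathrm iM_0'(\mathrm i)\ne0$, the function $M$ has a zero

$$\zeta=a+\mathrm i(1-\gamma a^2)+O(a^3),\qquad|\zeta|^2=1+(1-2\gamma)a^2+O(a^3). \tag{22}$$

If $\gamma>\frac12$, fix $a$ so that $|\zeta|<1$. If the bound held at all large even orders, the Taylor series of $\log(M(z)M(-z))$ would converge in the unit disc. This contradicts $M(\zeta)=0$.

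For the second claim we may assume $\gamma\le\frac12$. Take $a=\tan(\pi/(2\beta+2))$. By (22), $\zeta=(a+\mathrm i)(1-\gamma a^2+O(a^3))$, so

$$|\operatorname{Re}\zeta^{-\beta}|=m_\beta\Big(1+\frac{\gamma\pi^2}{4\beta}\Big)+O(\beta^{-2}).$$

By (9), the other zeros contribute an exponentially small amount to the sum in (2). Since $\tau_\beta\le m_\beta+\sum_{j\ge2}j^{-\beta}$, the bound fails for all large odd $\beta$. □

## 6. CONCLUSIONS

Among log-concave sources of bounded support, the cumulant-normalized minimum support criterion prefers the uniform law at every even order and a truncated exponential at every odd order. The even-order statement holds, for all orders at once, exactly up to the class with $f^{-1/2}$ convex. For odd orders, the best constant and the optimal parameter are given by the one-variable maximization (3), which we have not put in closed form. The analogous question for the normalized minimum entropy criterion of [4] is not treated here.
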